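# Exact Last-Iterate Constants for the Projected Decentralized Stochastic Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yin, Dai and Wang proved that the last local iterate of the projected decentralized stochastic subgradient (PDSG) method loses at most a logarithm under standard stepsizes, and that a cooldown removes this loss. We determine how far these bounds can be improved. Throughout, the symmetric mixing matrix $W$ is fixed, the nodes start from a common point, the dimension is unrestricted, and the horizon $T$ tends to infinity. For every network we find the exact worst-case coefficient of the logarithm, for convex and for strongly convex objectives. The network enters only through the value $\kappa$ of a semidefinite program in $(I+W)^{-1}$. On vertex-transitive networks $\kappa=1/(1+\lambda_{\min}(W))$, so the second-largest eigenvalue plays no role.

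We also prove that no nonincreasing schedule satisfying the long-range regularity condition of Wu et al. has worst-case error below $(1-o(1))RG\sqrt{2\kappa/T}$ on convex problems. Here $R$ bounds the initial distance and $G$ bounds the subgradients. On unconstrained problems, linear decay attains $(1+o(1))RG\sqrt{2/((1-\sigma)T)}$, where $1-\sigma$ is the spectral gap. The two bounds coincide on vertex-transitive networks with $\sigma=-\lambda_{\min}(W)$.

**Key words.** decentralized optimization, subgradient method, last iterate, lower bounds, cooldown stepsize

**MSC codes.** 90C25, 90C15, 90C60

## 1. Introduction

Consider $n$ nodes on a connected undirected graph. Node $i$ holds a convex function $f_i:\mathbb R^p\to\mathbb R$, and together the nodes solve
$$
\min_{z\in\Omega}\ F(z):=\frac1n\sum_{i=1}^n f_i(z), \tag{1.1}
$$
where $\Omega$ is closed and convex. Let $z^*$ be a minimizer and $F^*=F(z^*)$. The PDSG method [1, 2] iterates
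$$
x_i^{t+1}=\mathcal P_\Omega\Big[\sum_{j=1}^n W_{ij}x_j^t-\alpha_tg_i^t\Big], \tag{1.2}
$$
where $g_i^t$ is a stochastic subgradient of $f_i$ at $x_i^t$.

Wu, Yin, Dai and Wang [1] bound $\mathbb EF(x_i^T)-F^*$ by $O(\log T/\sqrt T)$ for $\alpha_t=\alpha/\sqrt t$. When $F$ is $\mu$-strongly convex, they obtain $O(\log T/T)$ for $\alpha_t=2/(\mu t)$. Their cooldown schedules remove both logarithms.

Centralized examples show that these orders in $T$ are sharp, but say nothing about the cost of the network. That cost is large in the known bounds. The coefficient of $\ln T/\sqrt T$ in [1, Theorem 3.6] is at least $nG^2\alpha/(1-\sigma)^3$, which is of order $n^7$ on a ring. We therefore ask: *what are the true leading constants on a given network, and which property of the network determines them?*

**Contributions.** The relevant quantity is
$$
\kappa:=\frac1n\max\Big\{\operatorname{tr}\big((I+W)^{-1}X\big):\ X\succeq0,\ X_{ii}\le1\text{ for all }i\Big\}. \tag{1.3}
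$$
It measures how strongly bounded subgradients can drive an oscillation of period two.

First, we determine the worst-case error under standard stepsizes, up to a factor $1+o(1)$, at every node of every network (Theorem 3.8 and Table 1). On the eight-node ring used in [1], the coefficient of $G^2\alpha\ln T/\sqrt T$ drops from more than $1000$ to exactly $9/8$. It is $9/8$ on every even ring with the same weights.

*Table 1. Leading term of the worst-case error under standard stepsizes.*

| Problem class | Stepsize | Leading term |
|---|---|---|
| Convex, arbitrary domain | $\alpha/\sqrt t$ | $\frac34\kappa\,G^2\alpha\ln T/\sqrt T$ |
| Convex, domain of bounded diameter | $\alpha/\sqrt t$ | $\frac12\kappa\,G^2\alpha\ln T/\sqrt T$ |
| Strongly convex | $2/(\mu t)$ | $\kappa\,G^2\ln T/(\mu T)$ |

Second, for bounded domains or strongly convex objectives, we find the exact cost of an incomplete cooldown (Theorem 4.1). On the dyadic partition, the summability condition that [1] imposes on the scaling coefficients is necessary as well as sufficient (Corollary 4.2).

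Third, we limit what any cooldown can achieve on convex problems. Every regular schedule (Definition 2.3) has worst-case error at least $(1-o(1))RG\sqrt{2\kappa/T}$ (Theorem 4.3). For unconstrained problems, linear decay matches this bound on vertex-transitive networks with $\sigma=-\lambda_{\min}(W)$ (Corollary 4.5). Such networks exist for every $\sigma\in[0,1)$.

All lower bounds come from one construction (Lemma 3.6), in which the nodes oscillate around their average while the average moves along a set of common minimizers. Our results concern leading terms. The remainders depend on the spectral gap, so on a poorly connected network the leading term may dominate only at very large horizons.

**Related work.**

*Centralized last iterates.* Harvey et al. [3] showed that the logarithm is necessary for standard stepsizes, and Jain et al. [4] removed it with a dyadic cooldown. Zamani and Glineur [5] found the exact error for constant stepsizes, where the logarithm has coefficient $1/4$, and proved that linear decay is optimal. We use their moving reference point, and we adapt the chain of affine pieces from [3, 5]. Sums of the form (3.1) appear in Defazio et al. [6] and in the exact bounds of Condat and Richtárik [7] for proximal stochastic gradient descent.

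*Decentralized worst cases.* The last-iterate results in [1], in the earlier work discussed there, and in the sequel [8] are upper bounds. Olshevsky [9] gave an example with a network-dependent error of order $1/\sqrt T$ for a variant of (1.2). Colla and Hendrickx [10] compute worst cases numerically at fixed horizons. Like them, we specify trajectories first and then interpolate them by convex functions [11]. The lower bounds of Scaman et al. [12] cover general decentralized algorithms, and their $1/\sqrt T$ term does not depend on the network.

*Negative eigenvalues.* Yuan, Ling and Yin [13] view decentralized gradient descent as descent on a penalized objective, and $1+\lambda_{\min}(W)$ appears in their stepsize limit. We use the same penalty. Alghunaim, Cai and Sayed [14] show that eigenvalues near $-1$ amplify a higher-order noise term in gradient tracking. Both papers treat smooth objectives.

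**Organization.** Section 2 fixes the model. Section 3 treats standard stepsizes, and Section 4 treats cooldown. Section 5 gives examples and a variant whose logarithmic term is independent of the network. Section 6 concludes.

**Notation.** Vectors held by one node have inner product $u^{\mathsf T}v$ and norm $|u|$. For stacked vectors $x=(x_1,\dots,x_n)$ we use the normalized inner product $\langle x,y\rangle=\frac1n\sum_ix_i^{\mathsf T}y_i$ and its norm $\|x\|$. For random $x$, put $\|x\|_2=(\mathbb E\|x\|^2)^{1/2}$. We identify $z\in\mathbb R^p$ with the consensual vector $(z,\dots,z)$, and write $\bar x=\frac1n\sum_ix_i$ and $x_\perp=x-\bar x$. Matrices of size $n$ act on the node index. Finally, $L=I-W$, $f(x)=\frac1n\sum_if_i(x_i)$ and $s_t=T-t+1$.

## 2. Preliminaries

**Definition 2.1.** A *mixing matrix* $W$ is symmetric, nonnegative and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and $\sigma:=\max_{k\ge2}|\lambda_k|<1$. For $n=1$ we set $\sigma=0$. The matrix is *vertex-transitive* if it is invariant under a transitive group of permutations of the nodes.

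Let $\mathcal F_t$ denote the history before $g^t$ is drawn.

**Assumption 2.2.** Each $f_i$ is convex, and its subgradients at points of $\Omega$ have norm at most $G$. The oracle satisfies $\mathbb E[g_i^t\mid\mathcal F_t]\in\partial f_i(x_i^t)$ and $\mathbb E[|g_i^t|^2\mid\mathcal F_t]\le G^2$. All nodes start at the same deterministic point $z^1\in\Omega$.

The subgradient selected at a point of nondifferentiability may depend on $t$. For fixed $R,\mu>0$, we consider three classes of instances satisfying Assumption 2.2:

- **(U)** $\Omega$ is arbitrary and $|z^1-z^*|\le R$;
- **(B)** $\operatorname{diam}\Omega\le R$;
- **(SC)** $F$ is $\mu$-strongly convex on $\Omega$.

Given $W$, a node $i$, a schedule and a class, let $\mathcal E_T$ be the supremum of $\mathbb EF(x_i^T)-F^*$ over all dimensions, instances and oracles.

**Definition 2.3.** A deterministic, possibly horizon-dependent schedule $\alpha_1\ge\dots\ge\alpha_T>0$ is *regular* if there are $C_\alpha,\nu$, independent of $T$, such that $\alpha_j/\alpha_t\le C_\alpha(1+t-j)^\nu$ for all $j\le t$.

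This is condition (C.1) of [1]. The standard and cooldown schedules analyzed there are all regular. Below, $C$ denotes a constant that may depend on $W,G,R,\alpha,\mu$ and the constants of the schedule. It never depends on $t$, $T$ or the instance.

The function $f$ is convex and $G$-Lipschitz on $\Omega^n$, and it equals $F$ on consensual vectors. Hence, for $x\in\Omega^n$,
$$
|f(x)-F(\bar x)|\le G\|x_\perp\|,\qquad |F(x_i)-F(\bar x)|\le G\sqrt n\,\|x_\perp\|. \tag{2.1}
$$

**Lemma 2.4** (cf. [1, Lemma 3.1]). *For a regular schedule, $\|x^t_\perp\|_2\le C\alpha_t$.*

*Proof.* Since $\|x_\perp\|^2=\frac1{2n^2}\sum_{i,j}|x_i-x_j|^2$, projection does not increase $\|x_\perp\|$. Thus $\|x_\perp^{t+1}\|_2\le\sigma\|x_\perp^t\|_2+G\alpha_t$. Unrolling gives $\|x_\perp^t\|_2\le GC_\alpha\alpha_t\sum_{k\ge1}\sigma^{k-1}(1+k)^\nu$. ∎

**Lemma 2.5.**

1. *We have $\frac12\le\kappa\le1/(1+\lambda_n)$. The upper bound is attained when $W$ is vertex-transitive.*
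2. *There are unit vectors $\phi_i\in\mathbb R^n$ and numbers $d_i>0$ with mean $\kappa$ such that $\psi_i:=d_i\phi_i$ satisfies $(I+W)\psi=\phi$.*

*Proof.* Put $Z=(I+W)^{-1}$. The all-ones matrix $X$ gives the lower bound, and $\operatorname{tr}X\le n$ gives the upper bound. In the vertex-transitive case, the projector onto the $\lambda_n$-eigenspace has constant diagonal. A multiple of it is feasible and attains the upper bound.

Writing $X$ as a Gram matrix gives $\kappa=\max\{\langle\phi,Z\phi\rangle:|\phi_i|\le1\}$. The objective is convex, so some maximizer consists of unit vectors. On the unit sphere, the objective depends on $\phi_i$ only through a positive multiple of $\phi_i^{\mathsf T}v_i$, where $v_i=\sum_{j\ne i}Z_{ij}\phi_j$. Hence $v_i=|v_i|\phi_i$. Therefore $(Z\phi)_i=d_i\phi_i$ with $d_i=Z_{ii}+|v_i|>0$, and $\frac1n\sum_id_i=\langle\phi,Z\phi\rangle=\kappa$. ∎

## 3. Exact constants with standard stepsizes

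The *standard stepsize* is $\gamma_t=\alpha/\sqrt t$ in classes (U) and (B), and $\gamma_t=2/(\mu t)$ in class (SC). We prove the lemmas for a larger family of schedules, so that they also apply to cooldown.

**Assumption 3.1.** The schedule is regular, and there is a fixed $c_0\in(0,\frac12]$ such that $\alpha_t=\gamma_t$ for $t\le2c_0T$.

We always take $T$ sufficiently large. Set $t_0=\lceil c_0T\rceil$, $\gamma=\gamma_T$, and
$$
B_t=\gamma+\sum_{k=t+1}^T\alpha_k,\qquad \Lambda(k)=\sum_{t=k}^T\frac{\alpha_t^2}{B_t}. \tag{3.1}
$$
Assumption 3.1 gives
$$
\alpha_{t_0-1}\le C\gamma,\qquad \frac{\gamma T}{C}\le B_{t_0-1}\le C\gamma T,\qquad \frac{\alpha_t}{B_t^2}\le C\Big(\frac1{B_t}-\frac1{B_{t-1}}\Big)\quad(t\ge t_0). \tag{3.2}
$$
The last inequality holds because $B_{t-1}=B_t+\alpha_t\le CB_t$.

**Lemma 3.2.** *Suppose Assumption 3.1 holds and $B_t\ge s_t\alpha_t/C$ for $t\ge t_0$. Then*
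$$
\Lambda(t_0)=\sum_{t=t_0}^T\frac{\alpha_t}{s_t}+O(\gamma).
$$
*For both standard stepsizes, $\Lambda(t_0)=\gamma\ln T+O(\gamma)$. For $\alpha_t=\alpha/\sqrt t$, also $\Lambda(1)=\frac32\gamma\ln T+O(\gamma)$.*

The proof is in Appendix A.

### 3.1. Upper bounds

The analysis in [1] compares the iterates with consensual points and pays for disagreement at every step. We allow the reference point to have disagreement too, and that cost then telescopes. Define
$$
Q(x,u)=\tfrac12\|x-u\|^2+\langle Lu,x\rangle,\qquad \Phi_t(u)=f(u)-F^*+\frac{\langle Lu,u\rangle}{2\alpha_t}.
$$

**Lemma 3.3.** *For every square-integrable, $\mathcal F_t$-measurable $u\in\Omega^n$,*
$$
\mathbb E\big[\alpha_t(f(x^t)-f(u))+\langle Lu,x^t-u\rangle\big]\le\mathbb E\big[Q(x^t,u)-Q(x^{t+1},u)\big]+\kappa G^2\alpha_t^2. \tag{3.3}
$$
*If moreover $u=(v+bx^t)/(1+b)$ with $v\in\Omega^n$ and a constant $b>0$, then*
$$
\frac{\alpha_t}{b}\,\mathbb E\big[\Phi_t(u)-\Phi_t(v)\big]\le\mathbb E\big[Q(x^t,u)-Q(x^{t+1},u)\big]+\kappa G^2\alpha_t^2. \tag{3.4}
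$$

*Proof.* Let $\Delta=x^{t+1}-x^t$. The projection in (1.2) gives $\langle\Delta+Lx^t+\alpha_tg^t,\,x^{t+1}-u\rangle\le0$. Since $L\succeq0$ and $I+W\succ0$,
$$
\begin{aligned}
\langle\Delta,x^{t+1}-u\rangle&=\tfrac12\|x^{t+1}-u\|^2-\tfrac12\|x^t-u\|^2+\tfrac12\|\Delta\|^2,\\
\langle L(x^t-u),x^{t+1}-u\rangle&\ge-\tfrac14\langle L\Delta,\Delta\rangle,\\
\alpha_t\langle g^t,\Delta\rangle&\ge-\tfrac14\langle(I+W)\Delta,\Delta\rangle-\alpha_t^2\langle g^t,(I+W)^{-1}g^t\rangle.
\end{aligned}
$$
The three quadratic terms in $\Delta$ cancel. Therefore
$$
\alpha_t\langle g^t,x^t-u\rangle+\langle Lu,x^{t+1}-u\rangle\le\tfrac12\|x^t-u\|^2-\tfrac12\|x^{t+1}-u\|^2+\alpha_t^2\langle g^t,(I+W)^{-1}g^t\rangle.
$$
The matrix with entries $G^{-2}\mathbb E[(g_i^t)^{\mathsf T}g_j^t]$ is feasible in (1.3), so the last term has expectation at most $\kappa G^2\alpha_t^2$. Conditioning on $\mathcal F_t$ gives $\mathbb E\langle g^t,x^t-u\rangle\ge\mathbb E[f(x^t)-f(u)]$. Rearranging proves (3.3).

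For (3.4), note that $u-v=b(x^t-u)$. Convexity gives
$$
f(u)-f(v)\le b\,(f(x^t)-f(u)),\qquad \tfrac12\langle Lu,u\rangle-\tfrac12\langle Lv,v\rangle\le b\,\langle Lu,x^t-u\rangle.
$$
Substitute these into (3.3). ∎

Put $\rho_t=\alpha_t/\alpha_{t-1}$ and $\delta_t=\alpha_{t-1}-\alpha_t$. We apply (3.4) to reference sequences that start at $z^*$ and satisfy
$$
u^t=\frac{v^t+b_tx^t}{1+b_t},\qquad v_\perp^t=\rho_tu_\perp^{t-1}. \tag{3.5}
$$
Lemma 2.4 and induction give $\|u_\perp^t\|_2\le C\alpha_t$. Also,
$$
u^t_\perp-u^{t-1}_\perp=b_t(x_\perp^t-u^t_\perp)-(1-\rho_t)u^{t-1}_\perp.
$$
Since $\langle Lu,x\rangle$ depends only on $u_\perp$ and $x_\perp$, it follows that
$$
\mathbb E|\langle Lu^t,x^k\rangle|\le C\alpha_t^2\quad(k\ge t),\qquad \mathbb E|\langle L(u^t-u^{t-1}),x^t\rangle|\le C\alpha_t(b_t\alpha_t+\delta_t). \tag{3.6}
$$

**Lemma 3.4.** *Under Assumption 3.1, every node satisfies*
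$$
\mathbb EF(x_i^T)-F^*\le\frac{\mathbb E\|x^{t_0}-z^*\|^2}{4B_{t_0-1}}+\frac\kappa2G^2\Lambda(t_0)+C\gamma.
$$

*Proof.* Let $w_t=1/(2B_t)\le1/(2\gamma)$ and $b_t=w_t\alpha_t$, so that $w_t=(1+2b_t)w_{t-1}$. Use (3.5) with
$$
u^{t_0-1}=z^*,\qquad v^t=\rho_tu^{t-1}+(1-\rho_t)\bar u^{t-1}\in\Omega^n.
$$
The difference $u^{t-1}-v^t=(1-\rho_t)u_\perp^{t-1}$ has zero network average and satisfies $\|u^{t-1}-v^t\|_2\le C\delta_t$. The penalty term in $\Phi_t(v^t)$ is $\rho_t$ times the one in $\Phi_{t-1}(u^{t-1})$. Hence
$$
\mathbb E\Phi_t(v^t)\le\mathbb E\Phi_{t-1}(u^{t-1})+C\delta_t,\qquad \mathbb E\|x^t-v^t\|^2\le\mathbb E\|x^t-u^{t-1}\|^2+C\gamma\delta_t.
$$
Because $x^t-u^t=(x^t-v^t)/(1+b_t)$, we have $w_t\|x^t-u^t\|^2\le w_{t-1}\|x^t-v^t\|^2$. Combining this with (3.6) and $2b_tw_{t-1}=w_t-w_{t-1}$ gives
$$
w_t\mathbb EQ(x^t,u^t)\le w_{t-1}\mathbb EQ(x^t,u^{t-1})+C\gamma^2(w_t-w_{t-1})+C\delta_t.
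$$
Now multiply (3.4) by $w_t$. The quantity $V_t=\mathbb E[\Phi_t(u^t)+w_tQ(x^{t+1},u^t)]$ satisfies
$$
V_t\le V_{t-1}+\frac\kappa2G^2\frac{\alpha_t^2}{B_t}+C\gamma^2(w_t-w_{t-1})+C\delta_t.
$$
Summed over $t_0\le t<T$, the last two terms contribute $O(\gamma)$. The initial value $V_{t_0-1}$ is the first term of the claimed bound. Finally,
$$
f(x^T)\le f(u^{T-1})+G\|x^T-u^{T-1}\|\le f(u^{T-1})+\frac{w_{T-1}}2\|x^T-u^{T-1}\|^2+G^2B_{T-1}.
$$
Together with (2.1), (3.6) and $B_{T-1}\le C\gamma$, this gives $\mathbb EF(x_i^T)-F^*\le V_{T-1}+C\gamma$. ∎

It remains to bound the distance at time $t_0$. On an unbounded domain, this distance contributes to the leading term.

**Lemma 3.5.** *Let $D_t=\mathbb E\|x^t-z^*\|^2$ under the standard stepsize. In class (SC), $D_t\le C/t$ for $t\ge3$. In class (U), for every $\theta>0$,*
$$
D_{t+1}\le2(1+2\theta)\kappa G^2\alpha^2\ln t+C_\theta.
$$

*Proof.* In class (SC) we argue as in [1, Lemma 3.8]. Take $u=z^*$ in (3.3), and use (2.1), Lemma 2.4 and $F(\bar x^t)-F^*\ge\frac\mu2|\bar x^t-z^*|^2$. This gives $D_{t+1}\le(1-2/t)D_t+C/t^2$. The first coefficient vanishes at $t=2$, and the claim follows by induction.

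In class (U), translate so that $z^*=0$. Use (3.5) with $u^1=0$, $v^t=\rho_tu^{t-1}$ and $b_t=\theta/t$. Convexity gives $\Phi_t(v^t)\le\rho_t\Phi_{t-1}(u^{t-1})$. With $\Psi_t=\mathbb E\Phi_t(u^t)/\alpha_t$, inequality (3.4) therefore implies
$$
\frac{\alpha^2}\theta(\Psi_t-\Psi_{t-1})\le\mathbb E\big[Q(x^t,u^t)-Q(x^{t+1},u^t)\big]+\frac{\kappa G^2\alpha^2}t. \tag{3.7}
$$
Let $k_1=1$, and let $k_t=t(1-\rho_t)=1/(1+\rho_t)$ for $t\ge2$. This sequence decreases to $\frac12$. From
$$
b_t(x^t-u^t)=\rho_t(u^t-u^{t-1})+(1-\rho_t)u^t
$$
we obtain
$$
\tfrac12\|x^t-u^{t-1}\|^2-\tfrac12\|x^t-u^t\|^2\ge\langle x^t-u^t,u^t-u^{t-1}\rangle\ge\frac{k_t\|u^t\|^2-k_{t-1}\|u^{t-1}\|^2}{2\theta}.
$$
Combine this with (3.6) and (3.7). The quantity
$$
V_t=\frac{\alpha^2}\theta\Psi_t+\mathbb EQ(x^{t+1},u^t)+\frac{k_t}{2\theta}\mathbb E\|u^t\|^2
$$
satisfies $V_t\le V_{t-1}+\kappa G^2\alpha^2/t+C_\theta/t^2$. Since $V_1\le\frac12(R+\alpha G)^2$, we get $V_t\le\kappa G^2\alpha^2\ln t+C_\theta$.

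On the other hand, (2.1) gives $\Psi_t\ge-C$. Hence
$$
V_t+C_\theta\ge\mathbb E\Big[\tfrac12\|x^{t+1}-u^t\|^2+\tfrac1{4\theta}\|u^t\|^2\Big]\ge\frac{D_{t+1}}{2(1+2\theta)}.\qquad∎
$$

### 3.2. Lower-bound instances

Take $G=1$ and unit stepsizes. A single node that starts at a minimizer can move a squared distance of at most $m$ in $m$ steps. The next lemma shows that a network can move a squared distance of almost $2\kappa m$, starting and ending in exact consensus. We call such a trajectory an *excursion*. Let $\phi,\psi,d_i$ be as in Lemma 2.5, and put $D=\max_id_i/\kappa$.

**Lemma 3.6.** *For every $\varepsilon\in(0,1)$ there are an integer $m$, a finite-dimensional Euclidean space $\mathcal H$, vectors $e,e^*\in\mathcal H$, and stacked vectors $\xi^0,\dots,\xi^m\in\mathcal H^n$ with $\xi^0=0$ and $\xi^m=e$, such that the following holds. With $h^j=W\xi^j-\xi^{j+1}$, for every node $i$ and $0\le j<m$:*

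- (a) $|h_i^j|<1$;
- (b) $(h_i^j)^{\mathsf T}(\xi_i^j-\xi_i^k)>0$ *for all* $k\in\{0,\dots,m\}\setminus\{j\}$;
- (c) $|e|^2\ge(1-\varepsilon)\,2\kappa m$;
- (d) $|e^*|^2\le(1+\varepsilon)m/(2\kappa)$ *and* $(h_i^j)^{\mathsf T}e^*\le-(1-\varepsilon)d_i/\kappa$.

*Proof.* Fix an integer $S\ge7$. For $\tau\in[0,S]$, define elements of the Hilbert space $L^2[0,S]$ by
$$
w(\tau)=\mathbf 1_{[\tau-1,\tau]\cap[0,S-1]},\qquad y(\tau)=\tfrac1{\sqrt2}\mathbf 1_{[\tau-2,\tau]\cap[1,S-3]},\qquad z(\tau)=\int_0^\tau y(s)\,ds.
$$
The curves $w$ and $y$ are continuous, have norm at most one, and vanish at $\tau=0$ and $\tau=S$. Also, $z(S)=\sqrt2\,\mathbf 1_{[1,S-3]}$. We claim that, for all $\tau,\tau'$,
$$
y(\tau)^{\mathsf T}\big(z(\tau)-z(\tau')\big)\le|w(\tau)|^2-\big|w(\tau)^{\mathsf T}w(\tau')\big|. \tag{3.8}
$$
The right side is the measure of the part of the support of $w(\tau)$ that lies outside the support of $w(\tau')$, so it is nonnegative. The left side is nonpositive unless $\tau'<\tau$ and $1<\tau<S-1$. In that case the right side is at least $\min\{\tau-\tau',1\}$, while the left side is at most
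$$
\int_0^{\tau-\tau'}(1-s/2)_+\,ds\le\min\{\tau-\tau',1\}.
$$
This proves (3.8).

The numbers $d_i/\kappa-1$ sum to zero, so some $\chi\in\mathbb R^n$ satisfies $(L\chi)_i=d_i/\kappa-1$. Take $\beta>0$ and a positive integer $r$. Let $m=rS$, and let $w_j,y_j,z_j$ be the values of the three curves at $\tau=j/r$. Let $o_0,\dots,o_m$ be orthonormal vectors. In an orthogonal sum of four spaces, set
$$
\xi_i^j=\Big((-1)^j\psi_i\otimes w_j,\ \ \sqrt{\kappa r}\,\big(z_j+\tfrac{\chi_i}ry_j\big),\ \ \beta(o_j-o_0),\ \ \beta\sum_{k<j}o_k\Big).
$$
The first component is the oscillation and the second is the drift. The last two provide slack in (b) and (d). We have $\xi^0=0$, and $\xi^m$ is a consensual vector $e$ with $|e|^2\ge2\kappa m(1-4/S)$.

Let $r\to\infty$ with $\beta$ and $S$ fixed. By uniform continuity, $w_{j+1}=w_j+o(1)$, $y_{j+1}=y_j+o(1)$ and $r(z_{j+1}-z_j)=y_j+o(1)$, uniformly in $j$. Using $(I+W)\psi=\phi$ and the definition of $\chi$, we get
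$$
h_i^j=\Big((-1)^j\phi_i\otimes w_j+o(1),\ \ -\sqrt{\tfrac\kappa r}\,\big(\tfrac{d_i}\kappa y_j+o(1)\big),\ \ \beta(o_j-o_{j+1}),\ \ -\beta o_j\Big).
$$
Thus $|h_i^j|^2\le1+3\beta^2+o(1)$.

For $k\ne j$, the first two components contribute
$$
d_i\Big(|w_j|^2-(-1)^{j+k}w_j^{\mathsf T}w_k-y_j^{\mathsf T}(z_j-z_k)\Big)+o(1)
$$
to the inner product in (b). By (3.8), this is at least $-o(1)$, uniformly in $j$ and $k$. The third component contributes at least $\beta^2$, and the fourth contributes a nonnegative amount.

For (d), let $J=\{0\le j<m:j/r\notin[3,S-3]\}$, so that $|J|\le6r$. Put
$$
e^*=\Big(0,\ \ \sqrt{\tfrac r{2\kappa}}\,\mathbf 1_{[1,S-3]},\ \ 0,\ \ \tfrac D\beta\sum_{j\in J}o_j\Big).
$$
Then $|e^*|^2\le\frac m{2\kappa}\big(1+12\kappa D^2/(\beta^2S)\big)$. The product $y_j^{\mathsf T}\mathbf 1_{[1,S-3]}$ is always nonnegative, and it equals $\sqrt2$ for $j\notin J$. Hence $(h_i^j)^{\mathsf T}e^*\le-d_i/\kappa+o(1)$ for every $j$.

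Finally, multiply all $\xi^j$ by $(1+4\beta^2)^{-1/2}$. Choosing $\beta$ small, then $S$ large, then $r$ large gives (a)–(d). Take $\mathcal H$ to be the span of $e^*$ and the vectors $\xi_i^j$. ∎

We now chain excursions in orthogonal subspaces. Each excursion takes the place of one step in the centralized examples of [3, 5].

**Lemma 3.7.** *Suppose Assumption 3.1 holds and $\varepsilon\in(0,1)$. In classes (B) and (SC), for all large $T$,*
$$
\mathcal E_T\ge(1-\varepsilon)^2\,\frac\kappa2G^2\Lambda(t_0)-C_\varepsilon\gamma.
$$
*In class (U) with the standard stepsize, the same bound holds with $\Lambda(1)$ in place of $\Lambda(t_0)$.*

*Proof.* Rescale so that $G=1$, and set $\mu=0$ in the two convex classes. Fix an excursion from Lemma 3.6, and put $\hat e=e/|e|$ and $\Xi=\max_{i,j}|\xi_i^j|$. Let $K$ be a large constant. In this proof, $C$ may depend on the excursion but not on $K$.

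*Step 1: blocks.* In classes (B) and (SC), let $\mathcal I=\{t\ge t_0:K\gamma\le B_t\le\gamma T/K\}$. In class (U), let $\mathcal I=\{t\ge1:B_t\ge K\gamma\}$. In each case $\mathcal I$ is an interval of integers below $T$. Tile it by consecutive blocks $(T_{l-1},T_l]$, $1\le l\le N$, of length $m$, leaving out fewer than $m$ indices. Define
$$
a_l=\alpha_{T_l},\qquad q_l=\frac{a_l|e|}{2B_{T_l}},\qquad \varrho=\Xi\Big(\sum_la_l^2\Big)^{1/2}.
$$
By (3.2), for large $T$,
$$
\sum_lq_l^2\le\frac CK,\qquad \mu B_{T_1}\le\frac2K,\qquad \varrho^2\le\frac{C\gamma^2T}K\le\frac CK\ \text{ in (B) and (SC)}. \tag{3.9}
$$
In class (U), the indices below $t_0$ add only $O(\ln T/T)$ to the first sum.

*Step 2: objectives.* For $t=T_{l-1}+1+j$ with $0\le j<m$, put
$$
p_{il}^j=\frac{a_l}{\alpha_t}h_i^j-\mu a_l\xi_i^j.
$$
Regularity bounds $a_l/\alpha_t$ from below, and $\mu a_l\Xi\le\mu\varrho\le C/\sqrt K$. By (b), there is therefore $\eta>0$, independent of $T$ and of all large $K$, such that $(p_{il}^j)^{\mathsf T}(\xi_i^j-\xi_i^k)\ge\eta$ for $k\ne j$.

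Let $\eta_0=0$ and $\eta_j=\eta$ for $j\ge1$. Define on $\mathcal H$
$$
H_{il}(v)=\max_{0\le j<m}\big\{\eta_ja_l+(p_{il}^j)^{\mathsf T}(v-a_l\xi_i^j)\big\}.
$$
At $v=a_l\xi_i^k$, every piece with $j\ne k$ is nonpositive. For $k<m$, piece $k$ is thus active and $H_{il}(a_l\xi_i^k)=\eta_ka_l$. In particular, $H_{il}(0)=0$. Taking $k=m$ gives $H_{il}(a_le)\le0$, so $H_{il}\le0$ on the segment $[0,a_le]$.

For $x=(x^{(1)},\dots,x^{(N)})\in\mathcal H^N$, define
$$
P_{il}(x)=\sum_{k<l}q_k\hat e^{\mathsf T}x^{(k)}+H_{il}(x^{(l)}),\qquad f_i(x)=\frac\mu2|x|^2+\max\{0,P_{i1}(x),\dots,P_{i,N+1}(x)\},
$$
where the term $H_{i,N+1}$ is omitted. Let $\Omega$ be the ball of radius $\varrho$ about the origin, and let $z^1=0$. Since $f_i\ge0=f_i(0)$, we may take $z^*=0$, and $F^*=0$.

Subgradients at points of $\Omega$ have norm at most
$$
\max_{i,j}|h_i^j|+\Big(\sum_lq_l^2\Big)^{1/2}+2\mu\varrho.
$$
By (a) and (3.9), we can fix $K$ so large that this is at most one. We also require $q_l\Xi\le\eta$, $\mu B_{T_1}\le\varepsilon/2$ and, in class (B), $2\varrho\le R$. The instance then belongs to the required class.

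*Step 3: trajectory.* The oracle returns $0\in\partial f_i(0)$ until the first block begins. We claim that it can then produce, at time $t=T_{l-1}+1+j$, the iterate
$$
x_i^t=\big(y_1^t\hat e,\dots,y_{l-1}^t\hat e,\ a_l\xi_i^j,\ 0,\dots,0\big), \tag{3.10}
$$
where
$$
y_k^{T_k+1}=a_k|e|,\qquad y_k^{t+1}=y_k^t-\alpha_t(q_k+\mu y_k^t).
$$
Induction on $t$ shows that, for $T_k<t\le T$,
$$
a_k|e|\ge y_k^t\ge a_k|e|-B_{T_k}\big(q_k+\mu a_k|e|\big)\ge\frac{1-\varepsilon}2a_k|e|. \tag{3.11}
$$
Evaluate the pieces at the point (3.10), and write $Y=\sum_{k<l}q_ky_k^t\ge0$.

- The current piece has $P_{il}=Y+\eta_ja_l$.
- Each earlier piece is at most $Y$, because $H_{ik}(y_k^t\hat e)\le0$.
- Each later piece equals $Y+q_la_l\hat e^{\mathsf T}\xi_i^j$. This is at most $Y+\eta_ja_l$, because $\xi^0=0$ and $q_l\Xi\le\eta$.

So $P_{il}$ is active, and the oracle may return
$$
g_i^t=\Big((q_1+\mu y_1^t)\hat e,\dots,(q_{l-1}+\mu y_{l-1}^t)\hat e,\ \frac{a_l}{\alpha_t}h_i^j,\ 0,\dots,0\Big).
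$$
Since $W\xi^j-h^j=\xi^{j+1}$, the unprojected update is the claimed next iterate. It lies in $\Omega$, so the projection is inactive. This proves (3.10). After the last block, $P_{i,N+1}$ is active for the same reasons, and the recursion for $y_k^t$ continues.

*Step 4: final error.* At time $T$ the nodes agree. By (3.11) and (c),
$$
F(x_i^T)\ge\sum_lq_ly_l^T\ge(1-\varepsilon)^2\,\frac\kappa2\sum_l\frac{ma_l^2}{B_{T_l}}.
$$
For $t$ in block $l$ we have $B_{T_l}\le B_t$, and hence
$$
\frac{\alpha_t^2}{B_t}-\frac{a_l^2}{B_{T_l}}\le\frac{2\alpha_t}{B_t}(\alpha_t-a_l).
$$
These differences sum to $O(\gamma)$. For $t\ge t_0$, we have $\alpha_t/B_t\le C$, and the terms $\alpha_t-a_l$ sum to at most $m\alpha_{t_0}$. For $t<t_0$ in class (U), we have $\alpha_t/B_t\le C/\sqrt T$, and those terms sum to at most $m\alpha$.

It remains to bound the contribution to $\Lambda$ of the omitted indices. Those with $B_t<K\gamma$ have total stepsize at most $CK\gamma$, so they contribute at most $CK\gamma$. Those with $t\ge t_0$ and $B_t>\gamma T/K$ contribute at most $CK\gamma/T$ each. The indices left out of the tiling contribute $O(\gamma)$. ∎

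### 3.3. The three constants

**Theorem 3.8.** *Fix any mixing matrix and any node. Under Assumption 2.2 and the standard stepsizes, as $T\to\infty$,*
$$
\mathcal E_T=(1+o(1))\,\kappa G^2\ln T\times
\begin{cases}
3\alpha/(4\sqrt T)&\text{in class (U)},\\[2pt]
\alpha/(2\sqrt T)&\text{in class (B)},\\[2pt]
1/(\mu T)&\text{in class (SC)}.
\end{cases}
$$

*Proof.* The standard stepsizes satisfy Assumption 3.1 for every $c_0$. The lower bounds follow from Lemmas 3.2 and 3.7 by letting $T\to\infty$ and then $\varepsilon\to0$.

For the upper bounds, use Lemma 3.4. Its first term is $O(\gamma)$ in class (B) by (3.2), and in class (SC) by (3.2) and Lemma 3.5. In class (U), $B_{t_0-1}=(2+o(1))\alpha\sqrt T(1-\sqrt{c_0})$, so Lemma 3.5 bounds that term by
$$
\frac{1+2\theta+o(1)}{1-\sqrt{c_0}}\cdot\frac\kappa4G^2\gamma\ln T.
$$
Apply Lemma 3.2, let $T\to\infty$, and then let $\theta,c_0\to0$. ∎

**Remark 3.9.** The lower-bound instances have dimension $O(T)$ and a deterministic oracle. Their local objectives share a minimizer, and in class (SC) each of them is strongly convex. Their final iterates agree exactly, so further averaging rounds after time $T$ do not reduce the error.

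## 4. Limits of cooldown stepsizes

### 4.1. Incomplete cooldown

Assumption 3.1 covers every schedule in [1, Theorem 4.10]. It also covers schedules whose scaling coefficients do not have a bounded sum.

**Theorem 4.1.** *Suppose Assumptions 2.2 and 3.1 hold, and consider class (B) or (SC). For every $\varepsilon>0$ and all large $T$,*
$$
(1-\varepsilon)\frac\kappa2G^2\Lambda(t_0)-C_\varepsilon\gamma\ \le\ \mathcal E_T\ \le\ \frac\kappa2G^2\Lambda(t_0)+C\gamma.
$$
*In particular, $\mathcal E_T=O(\gamma_T)$ if and only if $\Lambda(t_0)=O(\gamma_T)$.*

*Proof.* The lower bound is Lemma 3.7. The stepsizes before $t_0$ are standard, so the first term in Lemma 3.4 is $O(\gamma)$, as in the proof of Theorem 3.8. ∎

We specialize to the dyadic partition of [4] and [1, Proposition 4.3]. Let $K=\lceil\log_2T\rceil$. For $0\le k<K$, segment $k$ consists of the times with $\lceil T2^{-k-1}\rceil<s_t\le\lceil T2^{-k}\rceil$. Segment $K$ is $\{T\}$.

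**Corollary 4.2.** *Fix $\rho\in(0,1)$. Let $\alpha_t=p_k\gamma_t$ on segment $k$, where $p_0=1$ and $\rho p_{k-1}\le p_k\le p_{k-1}$, and put $M_T=\sum_{k=0}^Kp_k$. In classes (B) and (SC), $\mathcal E_T=O(\gamma_T)$ if and only if $M_T$ is bounded. If $M_T\to\infty$, then*
$$
\mathcal E_T=\Big(\frac{\kappa\ln2}2+o(1)\Big)G^2\gamma_TM_T.
$$

*Proof.* Let $k(t)$ be the segment containing $t$. Then $T2^{-k(t)-1}<s_t\le T2^{1-k(t)}$. For $j\le t$, it follows that
$$
\frac{p_{k(j)}}{p_{k(t)}}\le\Big(\frac{4s_j}{s_t}\Big)^{\log_2(1/\rho)}.
$$
Since $s_j/s_t\le1+t-j$, Assumption 3.1 holds with $c_0=\frac14$. The same bound shows that, for $t\ge t_0$, the next $\lfloor s_t/2\rfloor$ stepsizes are at least $\alpha_t/C$. Thus Lemma 3.2 applies.

For $t\ge t_0$ we have $\gamma_t=\gamma(1+O(s_t/T))$. The sum of $1/s_t$ over segment $k$ is $\ln2+O(2^k/T)$. Hence $\Lambda(t_0)=\gamma(M_T\ln2+O(1))$, and Theorem 4.1 finishes the proof. ∎

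### 4.2. The best constant for convex objectives

In this subsection, $\mathcal E_T^\circ$ denotes the worst-case error over the instances of class (U) with $\Omega=\mathbb R^p$. A lower bound on $\mathcal E_T^\circ$ also holds for the whole class (U). We do not impose Assumption 3.1.

The following proof inserts excursions into the classical hard instance for nonsmooth minimization [15].

**Theorem 4.3.** *For every mixing matrix, every node and every regular schedule,*
$$
\mathcal E_T^\circ\ge(1-o(1))\,RG\sqrt{2\kappa/T}.
$$

*Proof.* Take $G=1$, fix $\varepsilon\in(0,1)$, and fix an excursion from Lemma 3.6. Tile $\{1,\dots,T-1\}$ by blocks of length $m$, leaving out fewer than $m$ indices. Call block $l$ *good* if its last stepsize $a_l$ is at least $1-\varepsilon$ times its first. Regularity gives $\alpha_1/\alpha_T\le C_\alpha T^\nu$, so only $O(\ln T)$ blocks are not good.

Assign a copy of $\mathcal H$ to each good block. Assign a unit vector $o_t$ to each of the remaining $O(\ln T)$ indices $t\le T$, including $t=T$. Take all these spaces and vectors mutually orthogonal.

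At the $j$th step of good block $l$, where $0\le j<m$, let $g_i^t=(a_l/\alpha_t)h_i^j$ in that block's space. At any other index, let $g_i^t=-o_t$. Define $x^1=0$ and $x^{t+1}=Wx^t-\alpha_tg^t$.

In the space of block $l$, the iterate $x_i^t$ always equals $a_l\xi_i^k$ for some $k$. Its $o_s$-coordinate is $0$ up to time $s$ and $\alpha_s$ afterwards. By (b),
$$
(g_i^s)^{\mathsf T}(x_i^t-x_i^s)\le0\qquad\text{for all }s,t\le T. \tag{4.1}
$$
Let $z^*$ have component $\omega e^*$ in each copy of $\mathcal H$ and coordinate $\omega D$ along each $o_t$. Choose $\omega>0$ so that $|z^*|=R$. By (d),
$$
R^2\le\omega^2\Big(\frac{(1+\varepsilon)T}{2\kappa}+O(\ln T)\Big). \tag{4.2}
$$
Define the $1$-Lipschitz convex functions
$$
f_i(x)=\max\Big\{-(1-\varepsilon)^2\frac{\omega d_i}\kappa,\ \ \max_{t\le T}\,(g_i^t)^{\mathsf T}(x-x_i^t)\Big\}.
$$
By (4.1), $f_i(x_i^t)=0$ and $g_i^t\in\partial f_i(x_i^t)$. So $(x^t)$ is a PDSG trajectory. The final iterate is consensual, and therefore $F(x_i^T)=0$.

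Property (b) gives $(h_i^j)^{\mathsf T}\xi_i^j\ge0$. Together with (d), this shows that every piece from a good block is at most $-(1-\varepsilon)^2\omega d_i/\kappa$ at $z^*$. The pieces from the other indices equal $-\omega D$ there. Hence $z^*$ minimizes every $f_i$, and $F^*=-(1-\varepsilon)^2\omega$. Use (4.2), let $T\to\infty$, and then let $\varepsilon\to0$. ∎

The next upper bound uses the schedule and the weights of [5].

**Theorem 4.4.** *Let $\alpha_t=As_t/T$ with $A=\frac RG\sqrt{\frac{1-\sigma}{2T}}$. For every mixing matrix and every node,*
$$
\mathcal E_T^\circ\le RG\sqrt{\frac2{(1-\sigma)T}}+O(1/T).
$$

*Proof.* The schedule is regular, because $s_j/s_t\le1+t-j$. Set $u^0=z^*$ and $u^t=(s_tu^{t-1}+x^t)/(s_t+1)$. Convexity gives $f(u^t)-f(u^{t-1})\le(f(x^t)-f(u^t))/s_t$. Hence
$$
\mathbb Ef(u^{T-1})-F^*\le\sum_{t<T}\frac{\mathbb E\langle g^t,x^t-u^t\rangle}{s_t}. \tag{4.3}
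$$
We split each inner product into its average and disagreement parts.

*Average part.* Let $w_t=T/(As_t^2)$. Then $w_t\alpha_t=1/s_t$ and $w_t|\bar x^t-\bar u^t|^2=w_{t-1}|\bar x^t-\bar u^{t-1}|^2$. There is no projection, so $\bar x^{t+1}=\bar x^t-\alpha_t\bar g^t$. Expanding $|\bar x^{t+1}-\bar u^t|^2$ and telescoping bounds the average part of (4.3) by
$$
\frac{R^2}{2AT}-\frac{w_{T-1}}2\mathbb E|\bar x^T-\bar u^{T-1}|^2+\frac A{2T}\sum_{t<T}\mathbb E|\bar g^t|^2. \tag{4.4}
$$

*Disagreement part.* Put $X_t=x^t_\perp/s_t$ and $U_t=u^t_\perp/s_t$. Then $X_t=s_{t-1}(U_t-U_{t-1})$, and so
$$
\|X_t\|^2-\|X_t-U_t\|^2=2\langle X_t,U_t\rangle-\|U_t\|^2\ge s_t\|U_t\|^2-s_{t-1}\|U_{t-1}\|^2.
$$
Summation gives a form of the Cesàro operator inequality of [16]:
$$
\sum_{t<T}\|X_t-U_t\|^2+2\|U_{T-1}\|^2\le\sum_{t<T}\|X_t\|^2. \tag{4.5}
$$
Let $N_X^2=\sum_{t\le T}\|X_t\|_2^2$ and $N_g^2=\sum_{t<T}\|g_\perp^t\|_2^2\le G^2T$. Dividing the consensus recursion by $s_t$ gives
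$$
\|X_{t+1}\|_2\le\sigma\|X_t\|_2+\frac AT\|g^t_\perp\|_2+\frac{\|X_{t+1}\|_2}{s_t}.
$$
Here $X_1=0$, and $\|X_t\|_2\le CA/T$ by Lemma 2.4. Minkowski's inequality yields $(1-\sigma)N_X\le\frac AT(N_g+C)$. By Cauchy–Schwarz and (4.5), the disagreement part of (4.3) is at most
$$
N_gN_X\le\frac{AN_g^2}{(1-\sigma)T}+\frac{CA}{\sqrt T}. \tag{4.6}
$$

*Final iterate.* By (2.1),
$$
F(x_i^T)\le f(u^{T-1})+G|\bar x^T-\bar u^{T-1}|+G\|u_\perp^{T-1}\|+G\sqrt n\,\|x^T_\perp\|.
$$
The last two terms have expectation $O(A/\sqrt T)$, by (4.5) and Lemma 2.4. The second term is absorbed by the negative term in (4.4), at a cost of $G^2/(2w_{T-1})=O(A/T)$. Since $|\bar g^t|^2+\|g^t_\perp\|^2=\|g^t\|^2$, adding (4.4) and (4.6) gives
$$
\mathbb EF(x_i^T)-F^*\le\frac{R^2}{2AT}+\frac{AG^2}{1-\sigma}+\frac{CA}{\sqrt T}.
$$
Substitute the value of $A$. ∎

**Corollary 4.5.** *Let $W$ be vertex-transitive with $\sigma=-\lambda_n$. On unconstrained convex problems, the smallest value of $\limsup_{T\to\infty}\sqrt T\,\mathcal E_T^\circ$ over regular schedules is*
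$$
RG\sqrt{\frac2{1-\sigma}},
$$
*and linear decay attains it.*

*Proof.* Lemma 2.5 gives $\kappa=1/(1-\sigma)$. Apply Theorems 4.3 and 4.4. ∎

The two-node matrix with diagonal entries $(1-\sigma)/2$ satisfies the hypothesis for every $\sigma\in[0,1)$. Among regular schedules, Theorem 4.4 therefore has the best leading constant that can be stated in terms of the spectral gap.

## 5. Examples and a variant

Lemma 2.5 gives the following values.

| Network and weights | $\kappa$ | Best constant in front of $RG/\sqrt T$ (Corollary 4.5) |
|---|---|---|
| Exact averaging, $n\ge2$ | $1$ | $\sqrt2$ |
| Any $W\succeq0$ | at most $1$ | not determined in general |
| Even ring, weights $1/3$ | $3/2$ | not determined for $n>4$ |
| $d$-dimensional hypercube or $K_{d,d}$, weights $1/(d+1)$ | $(d+1)/2$ | $\sqrt{d+1}$ |

Even exact averaging doubles the logarithmic coefficient relative to a single node, where $\kappa=\frac12$. Adding edges can also increase it. Completing an even ring to $K_{n/2,n/2}$, with the weights in the table, raises $\kappa$ from $3/2$ to $(n+2)/4$.

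This dependence arises because (1.2) evaluates the subgradient before mixing. Ram, Nedić and Veeravalli [17] evaluate it afterwards, and that order removes the network from the logarithmic term.

**Corollary 5.1.** *Suppose that $g_i^t$ in (1.2) is instead a stochastic subgradient of $f_i$ at $(Wx^t)_i$. Then Theorems 3.8 and 4.1 hold on every network with $\kappa$ replaced by $\frac12$.*

*Proof.* For $u\in\Omega^n$ we have $Wu\in\Omega^n$. Nonexpansiveness of the projection and of $W$ gives
$$
\tfrac12\|x^{t+1}-Wu\|^2\le\tfrac12\|x^t-u\|^2-\alpha_t\langle g^t,Wx^t-Wu\rangle+\tfrac12\alpha_t^2\|g^t\|^2.
$$
The left side is at least $\frac12\|x^{t+1}-u\|^2+\langle Lu,x^{t+1}-u\rangle$. Thus (3.3) holds with $f\circ W$ in place of $f$ and $\frac12$ in place of $\kappa$.

The function $f\circ W$ is convex, is $G$-Lipschitz on $\Omega^n$, and equals $F$ on consensual vectors. Lemma 2.4 is unchanged. These are the only properties used in the rest of Section 3.1, so the upper bounds follow. For the lower bounds, give every node the instance and oracle of Lemma 3.7 for $n=1$. ∎

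## 6. Conclusion

On every fixed undirected network, the exact coefficient of the last-iterate logarithm of PDSG is determined by $\kappa$. Slow mixing alone does not enlarge it, and evaluating subgradients after mixing reduces it to the centralized value. The same quantity bounds from below the error of every regular cooldown on convex problems.

Two questions remain open. When $\kappa<1/(1-\sigma)$, our bounds place the best cooldown constant for unconstrained problems between $\sqrt{2\kappa}$ and $\sqrt{2/(1-\sigma)}$ without identifying it. We also do not know whether the constant in Theorem 4.4 remains valid when the projection is active.

## Appendix A. Proof of Lemma 3.2

We have $0\le y-\ln(1+y)\le y^2$ for $y\ge0$. By (3.2), both $\sum_{t\ge t_0}\alpha_t^3/B_t^2$ and $\sum_{t\ge t_0}\alpha_t/s_t^2$ are $O(\gamma)$. With $r_t=\ln(B_t/(\gamma s_t))$, it follows that
$$
\Lambda(t_0)-\sum_{t=t_0}^T\frac{\alpha_t}{s_t}=\sum_{t=t_0}^T\alpha_t(r_{t-1}-r_t)+O(\gamma).
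$$
Here $r_T=0$ and $r_{t_0-1}=O(1)$. The bounds $s_t\alpha_t/C\le B_t\le C\gamma s_t$ give $|r_t|\le\ln(C\gamma/\alpha_t)$. Summation by parts therefore bounds the absolute value of the right side by
$$
C\gamma+\sum_{t=t_0}^{T-1}(\alpha_t-\alpha_{t+1})\ln\frac{C\gamma}{\alpha_t}\le C\gamma+\int_0^{C\gamma}\ln\frac{C\gamma}y\,dy=O(\gamma).
$$
This proves the first claim.

The standard stepsizes satisfy $B_t\ge\gamma s_t$ and $\alpha_t=\gamma(1+O(s_t/T))$ for $t\ge t_0$. Hence $\Lambda(t_0)=\gamma\ln T+O(\gamma)$.

For $\alpha_t=\alpha/\sqrt t$ and $t<t_0$, we have $1/B_t=(1+O(\sqrt{t/T}))/(2\alpha\sqrt T)$. Therefore $\sum_{t<t_0}\alpha_t^2/B_t=\frac12\gamma\ln T+O(\gamma)$, which gives the formula for $\Lambda(1)$. ∎
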